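# Certified Simulation-based Inference via Seed Transport and Dual Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for simulation-based inference (SBI) usually assume that a trained network is accurate. Standard diagnostics can refute this assumption but cannot confirm it. We show that accuracy can be certified when the random seeds of the simulator can be set.

Consider $n$ i.i.d. observations and a candidate posterior that can be sampled, and evaluated up to a constant. We construct a bounded statistic whose mean is an upper bound on the total variation error, averaged over the prior predictive distribution. The statistic uses an auxiliary map on the seeds, called a witness. It is valid for every witness and every simulator with a density. For piecewise smooth simulators of full rank, some witness makes it tight to within a factor of two and an arbitrarily small additive term. Given such a witness, error $\varepsilon$ is certified at level $\alpha$ with $O(n\varepsilon^{-1}\log(1/\alpha))$ simulator calls, in any dimension. This order is optimal among tests valid for all such simulators, and without access to the seeds no finite budget suffices.

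To learn the witness, we prove a strong duality theorem for score matching. For regular smooth simulators with connected level sets, the unobservable score error is the infimum of an observable least-squares objective. Under fourth-moment and root-$n$ conditions, a witness with objective at most $\eta^2$ loosens the certificate by only $O(\eta+1/n)$.

## 1 Introduction

Many scientific models are computer programs that are easy to run but have no tractable likelihood. SBI fits a posterior, a likelihood or a score to their output (Cranmer et al., 2020). The fitted posterior can be badly wrong (Hermans et al., 2022), and there is no exact posterior to compare it with.

Jiang, Wang and Yang (2025) make SBI scale to large i.i.d. datasets. They learn the score of one observation, impose two Bartlett identities on it, and use its sum over the data in a Langevin sampler. Their error bound involves three training errors. Two measure violations of the identities and can be estimated by simulation. The third is the distance to the true score, which score matching determines only up to an unknown constant. It is assumed to be small, as it is in Jiang et al. (2026). The theory of neural posterior estimation uses a similar assumption (Frazier et al., 2024). None of these results tells a user whether a particular trained network is good enough.

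In this paper, we show how to verify this from simulations. We start from a resource that Jiang et al. (2025) use only to build a proposal distribution: the simulator is a known function of the parameter and a random seed. When the parameter changes, one can try to move the seed so that the output does not change. The resulting change in seed probability estimates the likelihood ratio, and a faulty move can only bias this estimate downward.

Our first set of results turns this observation into a certificate for the total variation error, averaged over simulated datasets. Its validity needs no smoothness, identifiability, log-Sobolev inequality or large-sample approximation (Theorem 1). For piecewise smooth simulators of full rank, it can be made tight to within a factor of two (Theorem 2). Its cost is optimal among tests valid on that class, and both the seeds and the witness are necessary (Theorem 3).

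Our second set of results concerns learning the witness for smooth simulators. We show that score matching has a dual least-squares problem over vector fields on the seeds. We compute the duality gap exactly, and it vanishes when the level sets of the simulator are connected (Theorem 4). Under moment and root-$n$ conditions, the error of the dual solution does not accumulate over the $n$ observations (Theorem 5). For smooth simulators with Gaussian observation noise that meet these conditions, the cost of training the witness is therefore independent of $n$ (Corollary 1).

Section 2 gives background and Section 3 describes the method. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. The appendix reviews related work and contains the proofs.

## 2 Background and Preliminary Results

The parameter $\theta\in\Theta\subset\mathbb R^d$ has prior density $\pi$. A *simulator* is a Borel map $X=\tau(\theta,Z)$, where the seed $Z$ has the standard Gaussian density $\gamma$ on $\mathbb R^k$. The output lies in $\mathbb R^p\times\mathbb N$, and either factor may be absent. We assume throughout that its law $P_\theta$ has a density $p_\theta$, which we never evaluate. A *call* evaluates $\tau$ at one chosen pair $(\theta,z)$. Arithmetic is exact.

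The data $\mathbf X_n=(X_1,\dots,X_n)$ are i.i.d. given $\theta$, and $\pi_n(\cdot\mid\mathbf X_n)$ is the posterior. A *candidate* is a fixed conditional density $q(\cdot\mid\mathbf X_n)$ on $\mathbb R^d$ that can be sampled, and evaluated up to normalization. Its error is
$$
\operatorname{Err}_n(q)=\mathbb E\, d_{\rm TV}\big(q(\cdot\mid\mathbf X_n),\pi_n(\cdot\mid\mathbf X_n)\big),
$$
where $\mathbf X_n$ has the prior predictive law. The comparison is with the posterior given the full data, so information lost by summary statistics counts as error.

### 2.1 Limits of existing validation methods

Calibration checks (Cook et al., 2006) and classifier tests (Linhart et al., 2023; Yao and Domke, 2023) search for a discrepancy between $q$ and $\pi_n$. A discrepancy that they find is a lower bound on the error. Finding none gives no upper bound.

Upper bounds are known when the joint density of the data and the latent variables is tractable (Grosse et al., 2016; Cusumano-Towner and Mansinghka, 2017; Domke, 2021). These are the closest earlier results. They require inference on the latent variables. In the simplest version, the latent posterior $\nu_{\theta,X}$ of each observation is approximated by some $\widehat\nu_{\theta,X}$. By the chain rule, the joint divergence being bounded is
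$$
\mathbb E\,{\rm KL}(\pi_n\,\|\,q)+n\,\mathbb E\,{\rm KL}(\nu_{\theta,X}\,\|\,\widehat\nu_{\theta,X}).\tag{1}
$$
The error of the auxiliary approximation is thus multiplied by $n$. Our certificate needs neither the joint density nor an approximation to $\nu_{\theta,X}$.

### 2.2 The unknown constant in score matching

Let $s^*(\theta,x)$ be the likelihood score and $I(\theta)$ the Fisher information. We define the score by the identity $\nabla_\theta\mathbb E_\theta f=\mathbb E_\theta[fs^*]$ for bounded measurable $f$. It equals $\nabla_\theta\log p_\theta$ whenever one may differentiate under the integral.

Jiang et al. (2025) train a network $\widehat s$ with the objective of Hyvärinen (2005), whose value is
$$
\mathbb E\|\widehat s-s^*\|^2-\mathbb E\operatorname{tr}I(\theta).
$$
Every trained network therefore gives a lower bound on the information. Bounding the score error requires an upper bound. The Bartlett identities do not supply one, since the score of an insufficient statistic also satisfies them.

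## 3 A Certificate from Seed Transport

### 3.1 Witnesses

A *witness* $T$ assigns two maps to each pair $(\theta,\theta')$, in a jointly measurable way. The first is a $C^1$ map $T_{\theta,\theta'}$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$. The second is a map $S_{\theta,\theta'}$, offered as its inverse. Neither is trusted. Dropping the subscripts, we say that a seed $z$ *passes* if it lies in the domain of $T$ and
$$
S(Tz)=z,\qquad \tau(\theta',Tz)=\tau(\theta,z).
$$
Its weight is
$$
w_{\theta,\theta'}(z)=\frac{\gamma(Tz)\,|\det DT(z)|}{\gamma(z)}
$$
if it passes, and zero otherwise.

**Lemma 1 (One-sided likelihood ratio).** *For every simulator, witness and pair $(\theta,\theta')$, with $X=\tau(\theta,Z)$,*
$$
\mathbb E[w_{\theta,\theta'}(Z)\mid X]\le p_{\theta'}(X)/p_\theta(X)\quad\text{almost surely}.
$$

### 3.2 The audit

The parameter that generated a simulated dataset is an exact posterior draw for that dataset. The audit proposes to exchange it for a draw from $q$, moves the seeds accordingly, and records a Metropolis-type rejection probability.

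**Algorithm 1 (Audit).** *Input:* candidate $q$, witness $T$, tolerance $\varepsilon\in(0,1)$, level $\alpha\in(0,1/2)$.

Repeat steps 1–3 independently $K=\lceil12\varepsilon^{-1}\log(1/\alpha)\rceil$ times.

1. **Simulation.** Draw $\theta\sim\pi$ and independent seeds $Z_1,\dots,Z_n$. Set $X_i=\tau(\theta,Z_i)$.
2. **Proposal.** Draw $\theta'\sim q(\cdot\mid\mathbf X_n)$.
3. **Transport.** Record $R=(1-\rho)_+$, where $\rho=0$ if $\pi(\theta')=0$, and otherwise
$$
\rho=\frac{\pi(\theta')\,q(\theta\mid\mathbf X_n)}{\pi(\theta)\,q(\theta'\mid\mathbf X_n)}\prod_{i=1}^n w_{\theta,\theta'}(Z_i).
$$

*Accept* if the average of the $K$ values of $R$ is at most $\varepsilon/2$.

The audit makes at most $2nK$ calls, not counting the evaluation of the witness. Define
$$
\operatorname{Cert}_n(q,T)=\mathbb ER,\qquad \operatorname{Slack}_n(T)=\operatorname{Cert}_n(\pi_n,T).
$$
The slack is the value that the exact posterior would receive. It does not depend on the candidate.

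**Remark 1 (Langevin samplers).** The audit also applies to an unadjusted Langevin sampler with any fixed learned drift, whether or not it is a gradient. In each round, run $H$ independent chains up to their last step. Let $\widehat q$ be the average of the $H$ Gaussian densities for that step, and use it as the candidate. Its conditional mean given the data is the output law $q$ of the sampler. Hence $\mathbb E\operatorname{Err}_n(\widehat q)\ge\operatorname{Err}_n(q)$ by convexity. The two sides agree in the limit $H\to\infty$, by the law of large numbers in $L^1$. The chains use no simulator calls, and the certificate then includes burn-in and discretization error.

### 3.3 Dual score matching

In this subsection, $\Theta$ is compact and convex with nonempty interior, the output lies in $\mathbb R^p$, and $\tau$ is $C^\infty$. Write $\Delta=\theta'-\theta$ and $\theta_t=\theta+t\Delta$.

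A *compensator* is a smooth field $u:\Theta\times\mathbb R^k\to\mathbb R^{k\times d}$ with three properties.

1. It satisfies $D_z\tau\,u=D_\theta\tau$.
2. For all $\theta,\theta'$, every solution of $\dot z_t=-u(\theta_t,z_t)\Delta$ exists on $[0,1]$.
3. The function $W_u(\theta,z)=u^\top z-\operatorname{div}_zu$, with the divergence taken column by column, depends continuously on $\theta$ as an element of $L^2(\gamma)$.

**Lemma 2 (Weak duality).** *The time-one flow of a compensator is a witness $T^u$ for which every seed passes. Moreover $\mathbb E[W_u(\theta,Z)\mid X]=s^*(\theta,X)$. Hence, for every square-integrable $\widehat s$,*
$$
\operatorname{Gap}_\theta(\widehat s,u):=\mathbb E_\theta\|\widehat s(\theta,X)-W_u(\theta,Z)\|^2=\mathbb E_\theta\|\widehat s-s^*\|^2+\mathbb E_\theta\|W_u-s^*\|^2.\tag{2}
$$

The conditional expectation formula is the Malliavin weight identity (Fournié et al., 2001). The left side of (2) can be estimated from single simulations. It is quadratic in $(\widehat s,u)$, and the constraint in property 1 is affine. We call its minimization over $u$ *dual score matching*.

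An important case is a simulator with Gaussian observation noise,
$$
\tau(\theta,z)=g(\theta,y)+\sigma(\theta)e,\qquad z=(y,e),\qquad \mathbb E\sup_\theta\|D_\theta g(\theta,Y)\|^4<\infty,\tag{3}
$$
where $g$ is smooth and $\sigma$ is smooth, positive and known. Let $\phi(\theta,x,y)$ be a smooth compactly supported matrix field. It defines a compensator $u_\phi$ with $y$-rows $\phi$ and $e$-rows $(D_\theta\tau-D_yg\,\phi)/\sigma$.

The flow of $u_\phi$ holds $x$ fixed and solves $\dot y_t=-\phi(\theta_t,x,y_t)\Delta$. Recovering $e$ at the end takes one call. If $\lambda(\theta,x,y)$ is the joint log-density of $(X,Y)$, then
$$
W_{u_\phi}=\nabla_\theta\lambda-\phi^\top\nabla_y\lambda-\operatorname{div}_y\phi.\tag{4}
$$
The choice $\phi=0$ gives the joint score of Brehmer et al. (2020).

## 4 Theoretical Results

### 4.1 Validity, tightness and optimal cost

**Theorem 1 (Two-sided certificate).** *For every simulator, prior, sample size, candidate and witness,*
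$$
d_{\rm TV}\big(q(\cdot\mid\mathbf X_n),\pi_n(\cdot\mid\mathbf X_n)\big)\le\mathbb E[R\mid\mathbf X_n]\quad\text{almost surely},
$$
*and*
$$
\operatorname{Err}_n(q)\le\operatorname{Cert}_n(q,T)\le2\operatorname{Err}_n(q)+\operatorname{Slack}_n(T).
$$
*If $\operatorname{Err}_n(q)\ge\varepsilon$, Algorithm 1 accepts with probability at most $\alpha$. If $\operatorname{Err}_n(q)\le\varepsilon/10$ and $\operatorname{Slack}_n(T)\le\varepsilon/20$, it accepts with probability at least $1-\alpha$.*

A poor witness can thus cause an accurate candidate to be rejected, but it cannot invalidate an acceptance. Good witnesses exist under the following condition.

**Assumption 1 (Piecewise smooth simulator of full rank).** We have $k>p$. On an open subset of $\Theta\times\mathbb R^k$ of full measure, the discrete output is locally constant, and the continuous output is $C^2$ with $z$-derivative of rank $p$.

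The condition $k>p$ can be met by adding an unused seed. The assumption allows branching, discrete data, parameter-dependent supports and unidentified parameters.

**Theorem 2 (Existence of tight witnesses).** *Under Assumption 1, there are witnesses $T^J$, depending only on $\tau$, such that $\operatorname{Slack}_n(T^J)\to0$ as $J\to\infty$, for every $n$ and every prior density.*

The lower bounds already hold for a Gaussian location problem. Let the prior be $N(0,1)$, let $k=3$, and let
$$
\tau_0(\theta,z)=(\theta+z_1,\Phi(z_2)),
$$
where $\Phi$ is the normal distribution function. Let $q$ be the exact posterior under $\tau_0$, which uses only the first coordinates.

A *test with budget $N$* is a randomized procedure that makes at most $N$ adaptive calls to an unknown simulator and then accepts or rejects. Any witness may be built into it. The test is *valid* if it accepts with probability at most $\alpha$ on every simulator that satisfies Assumption 1 and has $\operatorname{Err}_n(q)\ge\varepsilon$.

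**Theorem 3 (Lower bounds).** *Let $n\ge1$, $0<\varepsilon\le1/24$ and $0<\alpha\le1/4$. Consider a valid test with finite budget $N$.*

*(a) If it accepts $\tau_0$ with probability at least $1/2$, then*
$$
N\ge\frac{n}{24\varepsilon}\log\frac1{2\alpha}.
$$

*(b) If it may choose $\theta$ but each seed is drawn afresh and hidden, then it accepts $\tau_0$ with probability at most $\alpha$.*

*(c) There is a simulator satisfying Assumption 1 for which $q$ is exact and a witness with zero slack exists, but which the test accepts with probability at most $2\alpha$.*

Part (a) matches the cost of Algorithm 1 up to an absolute constant. Part (b) covers every diagnostic based on simulated pairs $(\theta,X)$ alone. Part (c) shows that no budget suffices to find a witness for all simulators in the class. In every simulator used in the proof, $q$ is exactly calibrated and the score $x_1-\theta$ satisfies both Bartlett identities.

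### 4.2 Strong duality and dependence on the sample size

**Assumption 2 (Regular simulator).** The setting of Section 3.3 holds, and at least one compensator $u_0$ exists. For every $\theta$, the matrix $D_z\tau(\theta,z)$ has rank $p$ for almost every $z$.

Let $\mathcal C_\theta$ be the $\sigma$-field of Borel sets of seeds that are unions of path components of level sets of $\tau(\theta,\cdot)$. It records the output, together with the piece of the level set that produced it.

**Theorem 4 (Strong duality).** *Suppose Assumption 2 holds. Infima below are over compensators.*

*(a) For every $\theta$,*
$$
\inf_u\mathbb E_\theta\|W_u-s^*\|^2=\mathbb E_\theta\big\|\mathbb E[W_{u_0}\mid\mathcal C_\theta]-s^*\big\|^2.
$$

*(b) Suppose also that, for every $\theta$, the level set through $Z$ is almost surely connected. For every $\eta>0$ there are a compensator $u$ and a continuous function $f(\theta,x)$, with $u-u_0$ and $f$ compactly supported, such that $\sup_\theta\operatorname{Gap}_\theta(f,u)\le\eta^2$. Consequently, for every square-integrable $\widehat s$,*
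$$
\sup_\theta\mathbb E_\theta\|\widehat s-s^*\|^2=\inf_u\sup_\theta\operatorname{Gap}_\theta(\widehat s,u),\qquad \operatorname{tr}I(\theta)=\inf_u\mathbb E_\theta\|W_u\|^2.
$$

The first quantity in the last display is the uniform score error of Jiang et al. (2025, Assumption 1), with $\Theta$ as their neighborhood. Part (b) identifies it with the optimal value of an observable objective. It applies to every simulator of the form (3), because the level sets are then graphs over $y$.

It remains to pass from one observation to $n$. Define the dual error
$$
\eta_u^2=\sup_{\theta,\ \|a\|=1}\mathbb E_\theta\big(a^\top(W_u-s^*)\big)^2 .
$$
By (2), $\eta_u^2\le\sup_\theta\operatorname{Gap}_\theta(\widehat s,u)$ for every $\widehat s$.

**Assumption 3 (Moments and root-$n$ estimability).** There are constants $M$ and $B$ such that $\mathbb E_\theta(a^\top s^*)^4\le M^4$ for all $\theta$ and all unit vectors $a$. For every $n$, some estimator based on $n-1$ observations satisfies $\mathbb E\|\widehat\theta-\theta\|^4\le B^4/n^2$ when $\theta\sim\pi$.

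The estimator need not be known. A moment estimator suffices if the mean of some bounded vector statistic determines $\theta$ through a Lipschitz map.

**Theorem 5 (The dual error does not accumulate).** *Under Assumptions 2 and 3, for every compensator $u$, every $n\ge1$ and every candidate $q$,*
$$
\operatorname{Err}_n(q)\le\operatorname{Cert}_n(q,T^u)\le2\operatorname{Err}_n(q)+2B\eta_u+\frac{672\,(MB)^4}{n}.
$$
*The last two terms bound $\operatorname{Slack}_n(T^u)$.*

In contrast to (1), the auxiliary error is not multiplied by any power of $n$. If $M$ is bounded and $B^2$ is of order $d$, the slack is $O(\eta_u\sqrt d+d^2/n)$, whatever the dimensions of the data and the seeds.

**Corollary 1 (Certification with a learned witness).** *Let the simulator have the form (3), and let Assumption 3 hold with $B$ known. Fix $\varepsilon$ and $\alpha$. There is a training rule that uses at most $N$ evaluations of $g$ and its first derivatives, with the following properties when followed by Algorithm 1.*

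*(a) For all $n$ and $N$, a candidate with $\operatorname{Err}_n(q)\ge\varepsilon$ is accepted with probability at most $\alpha$.*

*(b) There are $N_0$ and $n_0$, depending on the model, $\varepsilon$ and $\alpha$ but not on $n$ or $q$, with the following property. If $N\ge N_0$ and $n\ge n_0$, a candidate with $\operatorname{Err}_n(q)\le\varepsilon/10$ is accepted with probability at least $1-2\alpha$.*

*The total number of calls, including those made by the witness, is at most $N+3nK$.*

## 5 Examples

### 5.1 Gaussian hierarchical model

Let $X=\theta+Z_1+\sigma Z_2$, with a uniform prior on an interval. Every constant vector $u$ with $u_1+\sigma u_2=1$ is a compensator, and $W_u=u^\top Z$. The choice $u^*=(1,\sigma)/(1+\sigma^2)$ gives $W_{u^*}=s^*$, so $\eta_u=\|u-u^*\|$.

The variable $(u-u^*)^\top Z$ is independent of $X$. A Gaussian calculation then gives
$$
\operatorname{Slack}_n(T^u)=\mathbb E\big[2\Phi\big(\eta_u\sqrt n\,|\theta'-\theta|/2\big)-1\big],
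$$
where $\theta$ and $\theta'$ are independent posterior draws. Since $\sqrt n(\theta'-\theta)$ converges in law to $N(0,2+2\sigma^2)$, the linear dependence on $\eta_u$ in Theorem 5 cannot be improved.

### 5.2 Folded Gaussian model

Let $X=(\theta+Z)^2$. The field $u=1$ is a compensator, and almost every level set consists of two points. Thus $\mathbb E[W_u\mid\mathcal C_\theta]=Z$, which is not a function of $X$. By Theorem 4(a), the duality gap is positive, so connectedness cannot be dropped from part (b). After adding an unused seed, Theorem 2 still supplies tight witnesses. These are allowed to jump between the two branches.

### 5.3 M/G/1 queueing model

This benchmark has a parameter-dependent support, and Jiang et al. (2025) must modify score matching to treat it. Each interdeparture time is a service time plus the positive part of an expression that does not involve this or any later service time.

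Generate all times from Gaussian seeds by quantile transforms. The simulator is then smooth outside a closed null set. Its derivative in the service seeds is triangular with nonzero diagonal. Assumption 1 holds, so Theorems 1 and 2 apply to the unmodified model.

## 6 Discussion

Score matching bounds the Fisher information from below, and seed transport bounds it from above. Training both sides makes the score error observable. The transport also turns an i.i.d. simulator into a test of any candidate posterior.

The results have three limitations. First, the certificate averages over datasets generated by the model. It does not address misspecification, and it controls a single dataset only in probability, through Markov's inequality. For a network trained on a localized region, one would take $\pi$ to be the prior restricted to that region. Second, we give no bound on the training budget $N_0$. Theorem 3(c) excludes a uniform bound under Assumption 1, and finding classes with polynomial bounds is open. Third, the analysis uses exact arithmetic and exact flows, and we report no experiments. For simulators of the form (3), an invertible discretization of the flow in $y$ is itself a witness. Discretization can then affect the slack but not the validity.

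# Appendix

## A Review of Related Work

**Transport and ratio estimation.** Estimating a ratio of normalizing constants by a change of variables is targeted free energy perturbation (Jarzynski, 2002). Its flow version is due to Vaikuntanathan and Jarzynski (2008). Moving latent variables together with the parameter underlies partially non-centred samplers (Papaspiliopoulos et al., 2007). Graham and Storkey (2017) sample on level sets of differentiable simulators, and the inverse check follows Zappa et al. (2018). Yıldırım et al. (2018) use likelihood ratio estimates at nearby parameters to make MCMC scale with the sample size. The link between Metropolis rejection rates and total variation is classical. Here these ideas are used for verification, which requires no Markov chain on the seeds.

**Weights and information bounds.** Fournié et al. (2001) and Benhamou (2003) describe Malliavin weights through a constraint in conditional expectation given the output, and identify the weight of least variance. That constraint involves the unknown conditional law of the seed. Theorem 4 determines what is attainable under the pointwise constraint, which can be enforced.

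The correction in (4) is a conditional form of the control variates of Assaraf and Caffarel (1999). Identity (2) parallels the hypercircle bound of Prager and Synge (1947). The infimum formula parallels the formula for quantum Fisher information as a minimum over purifications (Fujiwara and Imai, 2008). Projecting the score on test functions, as in *Sloppy stochastics* (2026), approaches the information from below.

**Lower bounds.** Parts (b) and (c) of Theorem 3 adapt the collision arguments used for uniformity testing (Paninski, 2008) and hidden shifts (Simon, 1997).

## B Proofs

Let $\gamma_{\theta,x}$ be a jointly measurable version of the law of $Z$ given $\tau(\theta,Z)=x$. In the audit, $\theta'$ is drawn from a density that depends on the seeds only through $\mathbf X_n$. This has two consequences. Given $(\theta,\theta',\mathbf X_n)$, the seeds are independent with laws $\gamma_{\theta,X_i}$. Also, $(\theta,\theta',Z_1,\dots,Z_n)$ has a Lebesgue density, so null sets of these variables can be ignored.

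### B.1 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $G$ be the set of seeds that pass. The map $T$ is injective on $G$, since $S$ is a left inverse there. For measurable $f\ge0$, the area formula gives
$$
\mathbb E[w(Z)f(X)]=\int_G f(\tau(\theta',Tz))\,\gamma(Tz)\,|\det DT(z)|\,dz=\int_{T(G)}f(\tau(\theta',z))\,\gamma(z)\,dz\le\mathbb E_{\theta'}f.
$$
Since $f$ is arbitrary, the lemma follows. ∎

**Lower bound in Theorem 1.** We suppress $\mathbf X_n$ in $\pi_n$ and $q$. By conditional independence and Lemma 1,
$$
\mathbb E[\rho\mid\theta,\theta',\mathbf X_n]\le r:=\frac{\pi_n(\theta')\,q(\theta)}{\pi_n(\theta)\,q(\theta')}.
$$
Averaging over $\theta'\sim q$ gives $\mathbb E[\rho\mid\theta,\mathbf X_n]\le q(\theta)/\pi_n(\theta)$. The function $t\mapsto(1-t)_+$ is convex and nonincreasing. Hence
$$
\mathbb E[R\mid\mathbf X_n]\ge\int(\pi_n-q)_+=d_{\rm TV}(q,\pi_n).
$$

**Upper bound.** Where $\pi_n(\theta')>0$, write $\rho=rV$ and set
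$$
V=\prod_{i=1}^n\frac{w_{\theta,\theta'}(Z_i)\,p_\theta(X_i)}{p_{\theta'}(X_i)},\qquad D=\mathbb E[(1-V)_+\mid\theta,\theta',\mathbf X_n].
$$
The function $D$ does not depend on $q$. Since $r=1$ when $q=\pi_n$,
$$
\operatorname{Slack}_n(T)=\mathbb E\iint D\,\pi_n(\theta)\pi_n(\theta')\,d\theta\,d\theta'.\tag{5}
$$
Put $\mu=\min(\pi_n,q)$, so that $\int\mu=1-d_{\rm TV}(q,\pi_n)$. We have $\min(1,rV)\ge\min(1,r)\min(1,V)$, and
$$
\pi_n(\theta)q(\theta')\min(1,r)=\min\{\pi_n(\theta)q(\theta'),\,\pi_n(\theta')q(\theta)\}\ge\mu(\theta)\mu(\theta').
$$
Therefore
$$
1-\mathbb E[R\mid\mathbf X_n]\ge\iint(1-D)\,\mu(\theta)\mu(\theta')\ge\big(1-d_{\rm TV}(q,\pi_n)\big)^2-\iint D\,\pi_n(\theta)\pi_n(\theta').
$$
Use $(1-t)^2\ge1-2t$ and take expectations.

**The test.** The values of $R$ are i.i.d. in $[0,1]$, so the multiplicative Chernoff bounds apply. If $\mathbb ER\ge\varepsilon$, the average is at most $\varepsilon/2$ with probability at most $e^{-K\varepsilon/8}\le\alpha$. In the second case of the theorem, $\mathbb ER\le\varepsilon/4$. The average then exceeds $\varepsilon/2$ with probability at most $e^{-K\varepsilon/12}\le\alpha$. ∎

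### B.2 Proof of Theorem 2

**Step 1: charts.** Take a point of the open set in Assumption 1. Near it, we can choose $k-p$ coordinates $y$ of $z$ so that $(\theta,z)\mapsto(\theta,x,y)$ is a $C^2$ diffeomorphism, where $x=\tau(\theta,z)$.

Cover the open set by countably many balls of this kind, and remove from each ball the closures of the earlier ones. Exhaust the image of each remaining set by nonoverlapping closed dyadic cubes. This gives disjoint open sets $O_1,O_2,\dots$ that cover $\Theta\times\mathbb R^k$ up to a null set. Each $O_j$ is mapped onto a product $U_j\times Y_j$ of open cubes in the variables $(\theta,x)$ and $y$. The discrete part of $x$ is constant on $U_j$.

On $O_j$ we have $\gamma(z)\,dz=g_j(\theta,x,y)\,dx\,dy$, where $g_j$ is positive and $C^1$ on the closed cube. Set
$$
m_j(\theta,x)=\mathbf 1_{U_j}(\theta,x)\int_{Y_j}g_j\,dy,\qquad p^J_\theta(x)=\sum_{j\le J}m_j(\theta,x).
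$$
Then $p^J_\theta(x)\uparrow p_\theta(x)$ for almost every $(\theta,x)$.

**Step 2: stacking the charts.** Let $F_j(\theta,x,\cdot):Y_j\to(0,1)^{k-p}$ be the Rosenblatt map of the density $g_j/m_j$. Its coordinates are the successive conditional distribution functions. It is a bijection, is $C^1$ in all variables, and has Jacobian $g_j/m_j$ in $y$.

Fix $J$. Suppose $(\theta,z)\in O_j$ with $j\le J$, and $(\theta,x)\notin\bigcup_{l\le J}\partial U_l$. Define $H_\theta(z)=(x,v)$, where
$$
v_1=\frac{p^{j-1}_\theta(x)+m_jF_{j,1}}{p^J_\theta(x)},\qquad v_l=F_{j,l}\quad(l\ge2).
$$
For fixed $x$, different values of $j$ give disjoint intervals for $v_1$. So $H_\theta$ is injective. It is $C^1$ on an open set, and
$$
|\det DH_\theta(z)|=\frac{\gamma(z)}{g_j}\cdot\frac{m_j}{p^J_\theta(x)}\cdot\frac{g_j}{m_j}=\frac{\gamma(z)}{p^J_\theta(x)}.
$$
It is therefore a diffeomorphism onto its image. Suppose $(\theta,x)$ is off the cube boundaries and $p_\theta^J(x)>0$. Then the image contains $(x,v)$ for every $v\in(0,1)^{k-p}$, apart from finitely many values of $v_1$.

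**Step 3: the witness.** Take $T^J=H_{\theta'}^{-1}\circ H_\theta$ on its natural domain, and let $S$ be its inverse. For almost every $(\theta,\theta',z)$ with $(\theta,z)\in\bigcup_{j\le J}O_j$, the Jacobian formula gives
$$
w_{\theta,\theta'}(z)=p^J_{\theta'}(x)/p^J_\theta(x).
$$
This includes the case $p^J_{\theta'}(x)=0$, where the seed does not pass. As $J\to\infty$, the weights converge almost everywhere to $p_{\theta'}(x)/p_\theta(x)$. Thus $V\to1$ almost surely in (5), and bounded convergence finishes the proof. ∎

### B.3 Proof of Theorem 3

Let $b(\theta)=\lfloor\kappa\theta\rfloor\bmod2$. The densities $q(\cdot\mid\mathbf X_n)$ are translates of one Gaussian density. We can therefore fix $\kappa$ so large that each value of $b$ has $q$-probability at most $2/3$, for all data. Whenever the data determine $b(\theta)$, it follows that $d_{\rm TV}(q,\pi_n)\ge1/3$.

Write $U=\Phi(z_2)$ and $mU=J+\xi$, with $J\in\{0,\dots,m-1\}$ and $\xi\in[0,1)$. All simulators below keep the first output $\theta+z_1$ and change only the second output $Y$. All satisfy Assumption 1.

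**(a)** Mark each value of $J$ independently with probability $\beta=12\varepsilon/n\le1/2$. Set $Y=U+1+b(\theta)$ if $J$ is marked, and $Y=U$ otherwise. An observation with a marked $J$ determines $b(\theta)$. If the marked fraction is at least $\beta/2$, then
$$
\operatorname{Err}_n(q)\ge\tfrac13\big(1-(1-\beta/2)^n\big)\ge\tfrac13(1-e^{-6\varepsilon})\ge\varepsilon.
$$
This event has probability tending to one as $m\to\infty$.

A run of the test on $\tau_0$ queries at most $N$ values of $J$. Given the run, all of them are unmarked with probability at least $(1-\beta)^N\ge e^{-2\beta N}$. In that case the run on the modified simulator is identical. Averaging over the marks and using validity gives $\frac12e^{-2\beta N}\le\alpha+o(1)$. Let $m\to\infty$ and take logarithms.

**(b)** Let $\omega_0,\dots,\omega_{m-1}$ be independent fair bits, and set
$$
Y=\frac1m\Big(J+\frac{(\omega_J\oplus b(\theta))+\xi}{2}\Big),
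$$
where $\oplus$ is addition modulo 2. For each fixed $\omega$, one observation determines $b(\theta)$. So $\operatorname{Err}_n(q)\ge1/3$.

With fresh seeds, two calls share a value of $J$ with probability at most $N^2/m$. Until this happens, each call uses a new fair bit. The run can then be coupled to agree with a run on $\tau_0$. The test therefore accepts $\tau_0$ with probability at most $\alpha+N^2/m$. Let $m\to\infty$.

**(c)** Let $F$ be a uniform random permutation of $\{0,\dots,2m-1\}$. Let $a$ be independent and uniform modulo $m$. Consider the two simulators
$$
Y=F\big((J+a\,b(\theta))\bmod m\big)+\xi\qquad\text{and}\qquad Y=F\big(J+m\,b(\theta)\big)+\xi.
$$
In the first, the law of $Y$ does not depend on $\theta$, so $q$ is exact. A witness with zero slack adds $\theta-\theta'$ to $z_1$, and adds $a(b(\theta)-b(\theta'))/m$ to $U$ modulo 1. In the second, $Y$ determines $b(\theta)$, so $\operatorname{Err}_n(q)\ge1/3$.

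In the second simulator, distinct queried pairs $(J,b)$ receive labels drawn without replacement. The first behaves in the same way until two queried pairs $(j,0)$ and $(j',1)$ satisfy $j\equiv j'+a$ modulo $m$. A run on the second simulator is independent of $a$, so it contains two such pairs with probability at most $N^2/m$. Hence some instance of the first simulator is accepted with probability at most $\alpha+N^2/m$. Take $m\ge N^2/\alpha$. ∎

### B.4 Proofs of Lemma 2 and Theorem 4

**Lemma 2.** Let $T_t$ be the flow from $\theta$ to $\theta_t$. It is a diffeomorphism of $\mathbb R^k$, whose inverse is the flow along the reversed segment. Property 1 gives $\tau(\theta_t,T_tz)=\tau(\theta,z)$, so every seed passes.

Put $L_t(z)=\gamma(T_tz)\det DT_t(z)/\gamma(z)$. Liouville's formula and a change of variables give
$$
\dot L_t=L_t\,\Delta^\top W_u(\theta_t,T_tZ),\qquad \mathbb E[L_t\,F(T_tZ)]=\mathbb EF(Z)\tag{6}
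$$
for nonnegative or integrable $F$. The function $\dot L_t$ is pointwise continuous in $t$. Its $L^1$ norm equals $\mathbb E|\Delta^\top W_u(\theta_t,Z)|$, which is continuous by property 3. By Scheffé's lemma, $t\mapsto\dot L_t$ is continuous in $L^1$. Hence
$$
(L_t-1)/t\to\Delta^\top W_u(\theta,Z)\quad\text{in }L^1\text{ as }t\downarrow0.\tag{7}
$$
For bounded $f$, (6) gives $\mathbb E_{\theta_t}f=\mathbb E[L_tf(X)]$. So $\nabla_\theta\mathbb E_\theta f=\mathbb E[f(X)W_u]$, which says that $\mathbb E[W_u\mid X]=s^*$. Identity (2) is then the Pythagorean theorem. ∎

**Theorem 4.** Fix $\theta$, and write $\mathcal C=\mathcal C_\theta$ and $\tau=\tau(\theta,\cdot)$.

**Step 1: $\mathbb E[W_u\mid\mathcal C]$ does not depend on $u$.** Let $T_t,L_t$ belong to $u$, and let $T_t^0,L_t^0$ belong to $u_0$. For any seed $z'$, the path $s\mapsto T_s^{-1}T_s^0z'$ starts at $z'$ and stays in its level set. Taking $z'=(T^0_t)^{-1}z$ shows that $T_t^{-1}z$ and $(T_t^0)^{-1}z$ lie in the same path component. For bounded $\mathcal C$-measurable $f$, (6) now gives
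$$
\mathbb E[fL_t]=\mathbb Ef(T_t^{-1}Z)=\mathbb Ef((T^0_t)^{-1}Z)=\mathbb E[fL_t^0].
$$
The claim follows from (7). Since $X$ is $\mathcal C$-measurable, Jensen's inequality proves "$\ge$" in (a).

**Step 2: an orthogonal complement.** Let $\Omega$ be the open set on which $D_z\tau$ has rank $p$. Let $\mathcal V$ be the space of smooth vector fields $v$ with compact support in $\Omega$ and $D_z\tau\,v=0$. Write $\delta v=z^\top v-\operatorname{div}v$, and let $\mathcal N$ be the closure of $\delta\mathcal V$ in $L^2(\gamma)$. We claim that every $f\perp\mathcal N$ has a $\mathcal C$-measurable version. Under the hypothesis of (b), we claim that it has a version that is a function of $X$.

Cover $\Omega$ by countably many open sets $O_j$, each of which is a box in smooth coordinates $(x,y)$ with $x=\tau(z)$. On such a box, write $\gamma\,dz=g\,dx\,dy$. For a test function $\zeta$, the field $v=(\zeta/g)\,\partial_{y_l}$ belongs to $\mathcal V$, and
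$$
0=\int f\,\delta v\,\gamma\,dz=-\int f\,\partial_{y_l}\zeta\,dx\,dy.
$$
All distributional $y$-derivatives of $f$ thus vanish. So $f=f_j\circ\tau$ almost everywhere on $O_j$, for some Borel function $f_j$.

Each intersection $O_j\cap O_l$ is a countable union of boxes. By Fubini's theorem, $f_j=f_l$ almost everywhere on $\tau(O_j\cap O_l)$. Let $E$ be a Borel null set that contains all these exceptional sets and all critical values of $\tau$. The critical values form a null set by Sard's theorem.

Define $\widetilde f(z)=f_j(\tau(z))$ if $z\in O_j$ and $\tau(z)\notin E$, and define $\widetilde f(z)=0$ if $\tau(z)\in E$. This is a well-defined Borel function. It equals $f$ almost everywhere, because $P_\theta(E)=0$. It is locally constant on every level set, so it is $\mathcal C$-measurable. On a connected level set over $x\notin E$, it equals $f_{j(x)}(x)$, where $j(x)$ is the least $j$ with $x\in\tau(O_j)$. Both claims follow.

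**Step 3: approximation at one parameter.** Each coordinate of $W_{u_0}-\mathbb E[W_{u_0}\mid\mathcal C]$ is orthogonal to $\mathcal N^\perp$, by Step 2. It therefore lies in $\mathcal N$. So there are matrix fields $v$, with columns in $\mathcal V$, for which $W_{u_0}-\delta v$ is arbitrarily close in $L^2$ to $\mathbb E[W_{u_0}\mid\mathcal C]$. Under the hypothesis of (b), the same argument applies with $s^*$ in place of this conditional expectation.

Let $\Pi_\vartheta(z)$ be the orthogonal projection onto the kernel of $D_z\tau(\vartheta,z)$. For $\vartheta$ near $\theta$, it is smooth on a neighborhood of the support of $v$. Put
$$
u(\vartheta,z)=u_0(\vartheta,z)-\chi(\vartheta)\,\Pi_\vartheta(z)v(z),
$$
where $\chi$ is a smooth cutoff with small support that equals one near $\theta$.

Properties 1 and 3 hold for $u$ because the perturbation is smooth, compactly supported and in the kernel of $D_z\tau$. For property 2, a solution that escaped to infinity in finite time would eventually stay outside the support of $v$. It would then solve the equation for $u_0$, whose solutions do not escape. Thus $u$ is a compensator, and $W_u=W_{u_0}-\delta v$ at $\theta$. This proves (a).

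**Step 4: uniformity.** Assume the hypothesis of (b). For each $\theta$, Step 3 and the density of $C_c(\mathbb R^p)$ in $L^2(P_\theta)$ give a compensator $u^\theta$ and a continuous compactly supported $f^\theta$ with $\operatorname{Gap}_\theta(f^\theta,u^\theta)<\eta^2$. This gap is continuous in the parameter, so the inequality persists on a neighborhood of $\theta$.

Choose a finite subcover, indexed by points $\theta_l$, and a subordinate smooth partition of unity $\chi_l$. Set $u=\sum_l\chi_lu^{\theta_l}$ and $f=\sum_l\chi_lf^{\theta_l}$. As in Step 3, $u$ is a compensator. The formula for $W_u$ contains no derivative in the parameter, so $W_u=\sum_l\chi_lW_{u^{\theta_l}}$. Convexity gives $\sup_\theta\operatorname{Gap}_\theta(f,u)\le\eta^2$.

By (2), $\sup_\theta\mathbb E_\theta\|W_u-s^*\|^2\le\eta^2$. Applying (2) to $\widehat s$ and to the zero function gives the two formulas in (b). ∎

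### B.5 Proof of Theorem 5

By Theorem 1, it suffices to bound the slack. The difficulty is that $\theta'$ depends on all the observations. We first treat a fixed pair $(\theta,\theta')$, and then remove the dependence by leaving out one observation.

**Step 1: one observation.** Use $L_t$ from (6), and put $\ell_t(x)=\int L_t\,d\gamma_{\theta,x}$. By (6), $\ell_t$ is a positive version of $dP_{\theta_t}/dP_\theta$. Since $\mathbb E\int_0^1|\dot L_t|\,dt<\infty$, the map $t\mapsto\ell_t(X)$ is almost surely absolutely continuous, with $\dot\ell_t=\mathbb E[\dot L_t\mid X]$. Lemma 2 and (6) show that
$$
a_t:=\dot\ell_t/\ell_t=\Delta^\top s^*(\theta_t,X)
$$
almost surely, for almost every $t$.

Let $A=A_{\theta,\theta'}$ be the set of $x$ such that $\ell_t(x)\ge1/2$ for all $t$. Outside $A$, the function $\ell_t^{1/4}$ falls from $1$ to below $2^{-1/4}$. There we have
$$
\int_0^1\ell_t^{1/4}|a_t|\,dt\ge4(1-2^{-1/4})>7^{-1/4}.
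$$
The inequalities of Markov and Jensen give
$$
P_\theta(A^c)\le7\int_0^1\mathbb E[\ell_ta_t^4]\,dt\le7M^4\|\Delta\|^4.\tag{8}
$$

Next put $\psi_t=\sqrt{L_t/\ell_t}$. Then $\psi_0=1$ and $\mathbb E[\psi_t^2\mid X]=1$. Define
$$
h_{\theta,\theta'}(X)=1-\mathbb E[\psi_1\mid X]=\tfrac12\,\mathbb E[(\psi_1-1)^2\mid X].
$$
We have $\dot\psi_t=\frac12\psi_t\,(\Delta^\top W_u(\theta_t,T_tZ)-a_t)$. On $A$ we also have $\psi_t^2\le2L_t$. Using $(\psi_1-1)^2\le\int_0^1\dot\psi_t^2\,dt$, and then (6) with $X=\tau(\theta_t,T_tZ)$, we obtain
$$
\mathbb E_\theta[h\,\mathbf 1_A]\le\frac14\int_0^1\mathbb E\Big[L_t\big(\Delta^\top W_u(\theta_t,T_tZ)-a_t\big)^2\Big]dt\le\frac14\,\eta_u^2\|\Delta\|^2.\tag{9}
$$

**Step 2: leaving one observation out.** Let $\mathbb P$ be the law in (5), under which $\theta$ and $\theta'$ are independent posterior draws. Fix $i$. Let $\pi'$ be the posterior given the other $n-1$ observations, and put $\bar p(x)=\int p_\vartheta(x)\pi'(\vartheta)\,d\vartheta$. Given those observations, $(\theta,\theta',X_i)$ has density
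$$
\pi'(\theta)\,\pi'(\theta')\,p_\theta(x)\,\frac{p_{\theta'}(x)}{\bar p(x)}.
$$
Let $\mathbb Q$ be the probability law obtained by deleting the last factor. Under $\mathbb Q$, the observation $X_i$ has law $P_\theta$ given $(\theta,\theta')$, so (8) and (9) apply. On the event $E_i=\{p_{\theta'}(X_i)\le4\bar p(X_i)\}$, we have $\mathbb P\le4\mathbb Q$.

The law $\mathbb P$ is symmetric in $\theta$ and $\theta'$. It also agrees with $\mathbb Q$ once $\theta'$ is integrated out. Hence
$$
\mathbb P(E_i^c)=\mathbb Q\big(p_\theta(X_i)>4\bar p(X_i)\big).
$$
Under $\mathbb Q$, given $\theta$ and all the data, $\theta'$ has law $\pi'$. By Markov's inequality, $p_{\theta'}(X_i)\le2\bar p(X_i)$ with conditional probability at least $1/2$. When both events occur, $\ell_1(X_i)<1/2$, and so $X_i\notin A$. Thus $\mathbb P(E_i^c)\le2\,\mathbb Q(X_i\notin A)$.

Let $G_i=E_i\cap\{X_i\in A\}$. By (8) and (9),
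$$
\mathbb P(G_i^c)\le6\,\mathbb Q(X_i\notin A)\le42M^4\,\mathbb E_{\mathbb Q}\|\Delta\|^4,\qquad \mathbb E_{\mathbb P}[h(X_i)\mathbf 1_{G_i}]\le\eta_u^2\,\mathbb E_{\mathbb Q}\|\Delta\|^2.\tag{10}
$$
Under $\mathbb Q$, the two parameters are independent posterior draws based on $n-1$ observations. So $\mathbb E_{\mathbb Q}\|\Delta\|^2$ is twice the Bayes risk for squared error, and is at most $2B^2/n$. The triangle inequality through $\widehat\theta$ gives $\mathbb E_{\mathbb Q}\|\Delta\|^4\le16B^4/n^2$.

**Step 3: all observations.** Condition on $(\theta,\theta',\mathbf X_n)$. Then $V=\prod_i\psi_1(Z_i)^2$ has mean one, and $\sqrt V$ has mean $c=\prod_i(1-h(X_i))$. By the Cauchy–Schwarz inequality,
$$
D=\tfrac12\,\mathbb E\big[|1-\sqrt V|\,(1+\sqrt V)\bigm|\theta,\theta',\mathbf X_n\big]\le\sqrt{1-c^2}\le\Big(2\sum_ih(X_i)\Big)^{1/2}.
$$
Use this bound on $\bigcap_iG_i$, and use $D\le1$ elsewhere. By (5), (10) and Jensen's inequality,
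$$
\operatorname{Slack}_n(T^u)\le\Big(2n\,\eta_u^2\cdot\frac{2B^2}{n}\Big)^{1/2}+42\,nM^4\cdot\frac{16B^4}{n^2}=2B\eta_u+\frac{672\,(MB)^4}{n}.\qquad∎
$$

### B.6 Proof of Corollary 1

**The training rule.** Consider pairs $(f,\phi)$ of compactly supported functions, with $f(\theta,x)$ continuous and $\phi(\theta,x,y)$ smooth. Fix a countable list $(f_j,\phi_j)$ of such pairs that approximates every such pair, uniformly for $f$ and in $C^1$ with a common compact support for $\phi$. The list exists by separability and does not depend on $g$.

Put $\eta=\varepsilon/(80B)$ and draw $\lfloor\sqrt N\rfloor$ seeds. Using (4), compute empirical gaps at the first $\lfloor\sqrt N\rfloor$ points of a fixed dense sequence in $\Theta$. The same simulator evaluations serve for every $j$. Return $u_{\phi_j}$ for the first $j\le N$ whose empirical gaps are all at most $\eta^2/2$. If there is none, take $\phi=0$.

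**Validity.** The audit uses fresh randomness. Part (a) therefore follows from Theorem 1, conditionally on the training.

**Acceptance.** Assumption 2 holds with $u_0$ given by $\phi=0$, and all level sets are connected. The map $(\theta,z)\mapsto(\theta,x,y)$ is a diffeomorphism, and property 1 determines a compensator from its $y$-rows. So the compensator in Theorem 4(b) has the form $u_\phi$ with $\phi$ compactly supported. By that theorem, formula (4) and the choice of the list, some index $j^*$ satisfies
$$
\sup_\theta\operatorname{Gap}_\theta(f_{j^*},u_{\phi_{j^*}})<\eta^2/4 .
$$

For each $j$, the integrand of the gap is continuous in $\theta$. It has an integrable envelope by (3), since $f_j$ and $W_{u_{\phi_j}}-W_{u_0}$ are bounded. By the uniform law of large numbers on the compact set $\Theta$, the largest empirical gap converges in probability to the supremum of the true gap.

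Apply this to the finitely many indices $j\le j^*$. There is an $N_0$ such that, for $N\ge N_0$, two things hold with probability at least $1-\alpha$. The index $j^*$ passes, and no earlier index whose true supremum exceeds $\eta^2$ passes. The returned compensator then has $\eta_u\le\eta$. Neither $n$ nor $q$ has entered this argument.

Choose $n_0$ so that $672(MB)^4/n_0\le\varepsilon/40$. For $n\ge n_0$, Theorem 5 bounds the slack by $\varepsilon/20$, and Theorem 1 gives part (b). Each round of the audit makes at most $2n$ calls, and the witness makes at most $n$ more. ∎
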